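# Poset Positional Games Are PSPACE-Complete for Triples on Chains of Height 2 and for Pairs on Two Linked Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a poset positional game, a vertex may be claimed only after all smaller vertices. Bagan et al. gave two polynomial-time algorithms for the Maker-Breaker convention with winning sets of size at most 2: one for disjoint chains of height at most 2, and one for a fixed number of disjoint chains. We prove lower bounds next to both. With winning sets of size 3, deciding the winner is PSPACE-complete on disjoint chains of height 2. With winning sets of size 2, it is PSPACE-complete on two chains joined by one cover relation. Lowering any of the numbers in either statement gives a polynomial-time problem. We also prove PSPACE-completeness for winning sets of size 2 when the components of the poset have at most ten vertices and, in the Maker-Maker convention, on disjoint chains of height 3.

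## 1 Introduction

### 1.1 General motivation

**Positional games.** In a Maker-Breaker game, two players take turns claiming vertices of a hypergraph, whose edges are called winning sets. Maker wants to own a whole winning set, and Breaker wants to prevent this. Schaefer [9] proved that deciding the winner is PSPACE-complete. The size of the winning sets needed for hardness was later lowered to 6 by Rahman and Watson [8], and finally to 4 by Galliot [4]. For size at most 3, Galliot, Gravier and Sivignon [5] gave a polynomial-time algorithm.

**Poset positional games.** To model the gravity of Connect-4, Bagan, Duchêne, Galliot, Gledel, Mikalački, Oijid, Parreau and Stojaković [3] added a partial order that constrains the moves. These games differ from impartial poset games, where a move deletes a whole up-set and where height 2 was recently shown to be hard [7].

The columns of Connect-4 form pairwise disjoint chains, and the main algorithms of [3] concern such posets. With winning sets of size at most 2, the winner can be found in polynomial time if the number of chains is fixed [3, Theorem 23], or if all chains have height at most 2 [3, Theorem 25].

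The corresponding lower bounds leave room for much stronger algorithms. For winning sets of size 3, the problem is NP-hard at height 2 [3, Theorem 8] and PSPACE-complete at width 2 [3, Theorem 11]. Both reductions use posets that are far from disjoint chains. The only hardness recorded in [3] for disjoint chains is inherited from ordinary games, where the order is empty, and its conclusion asks for hardness results on this class.

This suggests two questions. Can the algorithm for chains of height 2 handle winning sets of size 3, as is possible at height 1? Can the algorithm for a fixed number of chains handle all posets of fixed width? We show that both answers are negative unless P = PSPACE.

### 1.2 Framework of poset positional games

A *poset positional game* is a triple $(X,\mathcal F,P)$, where $\mathcal F$ is a family of winning sets on a finite set $X$ of vertices, and $P$ is a poset on $X$. An unclaimed vertex is *available* if every smaller vertex is claimed. Maker and Breaker alternately claim available vertices until none is left, with Maker starting. Maker wins if she *fills* a winning set, that is, claims all its vertices. Otherwise Breaker wins.

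As in [3], the problem of deciding the winner is called MB POSET POSITIONAL GAME. It lies in PSPACE because a play has $|X|$ moves, so we only need to prove hardness.

The *height* and the *width* of a poset are the largest sizes of a chain and of an antichain. If $u<v$ and no vertex lies between them, then $u$ is a *predecessor* of $v$, and $u<v$ is a *cover relation*. *Two linked chains* are obtained from two disjoint chains by adding one cover relation between them, together with its consequences by transitivity.

A set is *exhausted* when all its vertices are claimed. An unclaimed vertex is *threatened* if Maker would fill a winning set by claiming it. When an available vertex is threatened on Breaker's turn, he is *forced* to claim it, since he loses otherwise.

All our Maker-Breaker boards have even size. The number of unclaimed vertices is therefore even on Maker's turns and odd on Breaker's turns. We will use the following form of [3, Lemma 4].

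**Lemma 1.** *Let $|X|$ be even. Suppose that $b$ is the only unclaimed predecessor of a vertex $g$, and that $U=\{v : v\ge b\}$ has odd size. Then Maker can ensure that she claims $g$, whoever is to move.*

*Proof.* While $b$ is unclaimed, so is all of $U$. By parity, on each of Maker's turns there is then an unclaimed vertex outside $U$. A minimal such vertex is available, and she claims it. Thus Breaker eventually claims $b$, and Maker answers with $g$. ∎

Our two main reductions start from a quantified Boolean formula in conjunctive normal form. Deciding its truth is PSPACE-complete [10]. We view the formula as a game in which the variables are set in order, the existential ones by Satisfier and the universal ones by Falsifier. Adding dummy variables gives the quantifier prefixes that we need. We assume that there is at least one clause and that no clause is empty.

### 1.3 Exposition of the results

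In Section 2, we prove PSPACE-completeness for winning sets of size 3 on disjoint chains of height 2 (Theorem 6). This strengthens [3, Theorem 8] both in the complexity class and in the shape of the poset. The closest analogue outside posets is due to Galliot and Sénizergues [6], who make rank 3 hard by giving the second player disjoint winning pairs. Here Breaker has no threats of his own. As in [8, 9], the proof describes an intended line of play and handles the deviations from it. Breaker's basic defence is the follow-up strategy from Connect-4 [1], also used in [3].

In Section 3, we prove PSPACE-completeness for winning sets of size 2 on two linked chains (Theorem 9). This settles the complexity for every fixed width and size (Corollary 10). The link creates a race between the chains, in the manner of [3, Theorem 9], and we use the race to count Maker's threats. The variables are laid out as in [3, Theorem 11], but their order is enforced by weights instead of relations. The idea of forcing an order by attaching many leaves comes from the scoring game Incidence [2].

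In Section 4, we show that a poset on ten vertices can simulate a winning set of size 4 by pairs. Hence winning sets of size 2 are also hard on posets with small components (Theorem 11). The appendix treats pairs on disjoint chains of height 3 in the Maker-Maker convention (Theorem 12).

| Poset | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|
| antichain | P | P | P [5] |
| disjoint chains of height at most 2 | P [3] | P [3] | **PSPACE-c (Th. 6)** |
| disjoint chains | P [3] | XP by width [3] | **PSPACE-c (Th. 6)** |
| two linked chains | P [3] | **PSPACE-c (Th. 9)** | **PSPACE-c (Th. 9)** |
| fixed width $w\ge2$ | P [3] | **PSPACE-c (Th. 9)** | PSPACE-c [3] |

*Table 1: Complexity of MB POSET POSITIONAL GAME with winning sets of size at most $s$.*

## 2 Posets made of disjoint chains of height 2

### 2.1 The construction

Let $\psi=Q_1x_1\cdots Q_nx_n\,(C_1\wedge\dots\wedge C_m)$ with $Q_1=\forall$, and put $\ell=n+m$. The poset of the game $\mathcal G_\psi$ consists of the following disjoint chains:

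- $y_0<d$;
- $e_j<y_j$, for $1\le j\le \ell$;
- $b_j^0<c_j^0$ and $b_j^1<c_j^1$, for each universal variable $x_j$.

We call the two vertices of a chain its *bottom* and its *top*.

Each literal is represented by a vertex. If $x_j$ is existential, then $y_{j-1}$ represents $x_j$ and $e_j$ represents $\neg x_j$. If $x_j$ is universal, then $c_j^1$ represents $x_j$ and $c_j^0$ represents $\neg x_j$.

The winning sets are the *final set* $\{y_n,y_\ell\}$ and the sets of $\ell$ *gates*:

- If $x_j$ is existential, gate $j$ has the single set $\{y_{j-1},e_j\}$.
- If $x_j$ is universal, gate $j$ has the four sets
$$\{y_{j-1},b_j^0,b_j^1\},\quad \{y_{j-1},c_j^0,c_j^1\},\quad \{y_{j-1},c_j^0,e_j\},\quad \{y_{j-1},c_j^1,e_j\}.$$
- If $j=n+i$ with $1\le i\le m$, gate $j$ has a set $\{y_{j-1},\lambda,e_j\}$ for each vertex $\lambda$ representing a literal of $C_i$.

Every set of gate $j$ contains $y_{j-1}$, and $d$ lies in no winning set. The *bottoms of gate $j$* are $e_j$ and, when they exist, $b_j^0$ and $b_j^1$.

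### 2.2 Maker's strategy

**Lemma 2.** *If $\psi$ is true, then Maker wins $\mathcal G_\psi$ with $y_0$ as her first move.*

*Proof.* Maker goes through the gates in order, following a winning strategy of Satisfier. When she reaches gate $j$, it is her turn, $y_{j-1}$ is available, and the bottoms of gates $j,\dots,\ell$ are unclaimed. She also owns the vertex of the true literal of each variable set so far.

If $x_j$ is existential, she claims whichever of $y_{j-1},e_j$ represents the literal chosen by Satisfier. Breaker is forced to claim the other.

If $x_j$ is universal, she claims $y_{j-1}$. There are three cases.

- Breaker claims $b_j^\varepsilon$. Maker claims $c_j^\varepsilon$, which forces $e_j$. She sets $x_j=\varepsilon$.
- Breaker claims $e_j$. Maker claims $b_j^0$, which forces $b_j^1$, and then $c_j^0$, which forces $c_j^1$. She sets $x_j=0$.
- Breaker plays elsewhere. Maker claims $b_j^0$, which forces $b_j^1$, and then $c_j^0$. Both $c_j^1$ and $e_j$ are now available and threatened, so she wins.

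If $j=n+i$, Maker owns the vertex of a literal of $C_i$. She claims $y_{j-1}$, which forces $e_j$.

Unless she wins earlier, each gate thus ends on her turn with $y_j$ available. She claims $y_n$ in gate $n+1$ and $y_\ell$ after the last gate, which fills the final set. ∎

### 2.3 Breaker's strategy

All bottoms are available from the start, so Maker need not respect the order of the gates. Breaker will let her skip ahead, while ensuring that she gains nothing by it.

A vertex is *safe* if Breaker owns it, or if it is a top whose bottom is unclaimed. A winning set is *guarded* if it contains a safe vertex, and a gate is guarded if all its sets are. A vertex can stop being safe only when the bottom below it is claimed.

Breaker *follows up* if he answers a bottom with the top above it. Such a round leaves every safe vertex safe.

**Lemma 3.** *If Maker is to move and every winning set is guarded, then Breaker wins.*

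*Proof.* When Maker claims a bottom, Breaker follows up. When she claims a top, an odd number of vertices remain. Some chain then has exactly one unclaimed vertex, which is an available top, and Breaker claims it. Safe vertices stay safe after each round, so he owns them all at the end. ∎

The next lemma deals with the clause gates.

**Lemma 4.** *Let $n\le k\le r\le\ell$. Suppose that Maker is to move, that $y_k$ is available, and that $e_{k+1},\dots,e_r$ are unclaimed. Suppose also that every winning set outside gates $k+1,\dots,r$ contains a safe vertex other than $y_{k+1},\dots,y_r$. Then Breaker wins.*

*Proof.* We use induction on the number of unclaimed vertices. If $k=r$, Lemma 3 applies. Otherwise, consider Maker's move.

- She claims $y_k$. Breaker claims $e_{k+1}$, which guards gate $k+1$. The hypotheses hold with $k+1$ in place of $k$.
- She claims $e_j$ with $k<j\le r$. Breaker claims $y_k$. Gates $k+1,\dots,j$ are guarded by $y_k,\dots,y_{j-1}$ respectively, so the hypotheses hold with $j$ in place of $k$.
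- She claims another bottom. Breaker follows up, and the hypotheses still hold.
- She claims another top. Breaker claims $y_k$. Gates $k+1,\dots,r$ are guarded by $y_k,\dots,y_{r-1}$, so Lemma 3 applies. ∎

**Lemma 5.** *If $\psi$ is false, then Breaker wins $\mathcal G_\psi$.*

*Proof.* Let $\mathcal S$ be a winning strategy of Falsifier. Breaker keeps track of an index $j\le n$, a partial assignment, a vertex $f$ called the *front*, and a set of *forward* bottoms. These take one of two forms.

- **(a)** The assigned variables are $x_1,\dots,x_{j-1}$, and $f=y_{j-1}$. The forward bottoms are those of gates $j,\dots,\ell$.
- **(b)** The assigned variables are $x_1,\dots,x_j$, where $x_j$ is universal and has value $\varepsilon$. Breaker owns $b_j^\varepsilon$, and $f=c_j^\varepsilon$. The forward bottoms are $e_j$ and those of gates $j+1,\dots,\ell$.

A position with Maker to move is *regular* if it comes with such data and the following conditions hold:

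1. The front is available and the forward bottoms are unclaimed.
2. The assignment agrees with $\mathcal S$, and the vertex of each false literal is safe.
3. Gates $1,\dots,j-1$ are guarded.

The initial position is regular, with $j=1$ and $f=y_0$.

In a regular position, every winning set that avoids $f$ is guarded. Indeed, each gate $k>j$ is guarded by $y_{k-1}$, and the final set by $y_\ell$. In form (a), all sets of gate $j$ contain $f$. In form (b), each of them contains $f$ or one of the safe vertices $b_j^\varepsilon$ and $c_j^{1-\varepsilon}$.

We prove that Breaker wins from every regular position, by induction on the number of unclaimed vertices.

*Case 1: Maker claims a bottom that is neither forward nor the front.* Breaker follows up, and the position is regular again.

*Case 2: Maker claims a top other than $f$, or a forward bottom $b_k^\delta$.* Breaker claims $f$. The only vertices that may have stopped being safe are $d$ and $c_k^\delta$. The latter lies in no gate before $j$, and it is not among the guards listed above. Hence every winning set is guarded, and Lemma 3 applies.

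*Case 3: Maker claims $f=y_{j-1}$, and $x_j$ is universal.* Breaker gives $x_j$ the value $\varepsilon$ prescribed by $\mathcal S$ and claims $b_j^\varepsilon$. Now $c_j^\varepsilon$ is available and $c_j^{1-\varepsilon}$ is safe, so the position is regular of form (b).

*Case 4: Maker claims $f$ in any other situation.* Breaker claims $e_j$, after which gate $j$ is guarded. If $x_j$ is existential, he sets $x_j=1$. Its false literal is then represented by $e_j$, which is safe. Put $k=j$.

*Case 5: Maker claims a forward bottom $e_k$.* Breaker claims $f$. Gate $j$ is now guarded, and gates $j+1,\dots,k$ are guarded by $y_j,\dots,y_{k-1}$. He assigns, in order, the unassigned variables of index at most $\min(k,n)$. Existential variables get the value 0, and universal ones follow $\mathcal S$.

The new false literals have safe vertices. For an existential $x_i$, the vertex is $y_{i-1}$, which is either $f$ or the top of an unclaimed forward bottom. For a universal $x_i$, both $c_i^0$ and $c_i^1$ are safe.

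It remains to conclude in Cases 4 and 5. In both, $y_k$ is available, gates $1,\dots,k$ are guarded, and the bottoms of all later gates are unclaimed. Note that gates $1,\dots,k$ contain none of $y_{k+1},\dots,y_\ell$.

- If $k<n$, the position is regular of form (a), with index $k+1$.
- If $k=n$, all variables are assigned in agreement with $\mathcal S$, so some clause $C_i$ is false. Gate $n+i$ is guarded by the vertices of its literals. The later gates and the final set are guarded by $y_{n+i},\dots,y_\ell$. Lemma 4 applies with $r=n+i-1$.
- If $k>n$, we are in Case 5, and $e_n$ is still unclaimed. The final set is guarded by $y_n$, so Lemma 4 applies with $r=\ell$. ∎

### 2.4 Winning sets of size 3

**Theorem 6.** *MB POSET POSITIONAL GAME is PSPACE-complete for instances whose poset consists of pairwise disjoint chains of height exactly 2 and whose winning sets all have size exactly 3.*

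*Proof.* The game $\mathcal G_\psi$ can be built in polynomial time. By Lemmas 2 and 5, Maker wins it if and only if $\psi$ is true.

Since $x_1$ is universal, no winning set of size 2 contains $y_0$. Add $y_0$ to each of these sets. Breaker's strategy still wins when $\psi$ is false. Maker's strategy still wins when $\psi$ is true, because she starts with $y_0$. ∎

The results of [5] and [4] cover height 1, so we obtain the following classification.

**Corollary 7.** *Fix $h\ge1$ and $s\ge3$. On disjoint chains of height at most $h$, with winning sets of size at most $s$, MB POSET POSITIONAL GAME is in P if $(h,s)=(1,3)$ and is PSPACE-complete otherwise.*

## 3 Posets of width 2

### 3.1 Encoding a formula as a score

In this section, $\psi=\exists x_1\forall x_2\cdots\exists x_{n-1}\forall x_n\,(C_1\wedge\dots\wedge C_m)$, with $n$ even. Let $V$ be a set of $N=3n$ vertices, split into the *layers*
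$$L_{2i-1}=\{v_i,\overline{v_i}\},\qquad L_{2i}=\{u_i\}\qquad(1\le i\le n).$$
The vertices $v_i$ and $\overline{v_i}$ represent $x_i$ and $\neg x_i$. Put $V_k=L_1\cup\dots\cup L_k$ and $V_0=\varnothing$.

For $S\subseteq V$, let $\operatorname{sat}(S)$ be the number of clauses that have a literal represented in $S$. Define
$$\omega(S)=\sum_{k=1}^{2n}|S\cap V_k|,\qquad \operatorname{score}(S)=(m+1)\,\omega(S)+\operatorname{sat}(S),$$
$$W=\sum_{k=1}^{2n}\left\lceil |V_k|/2\right\rceil,\qquad \theta=(m+1)W+m.$$

Consider any poset positional game whose board contains $V$ and in which every vertex below a vertex of $L_k$ belongs to $V_{k-1}$. A strategy is *greedy* if, until $V$ is exhausted, it always plays in the first layer that is not exhausted. Such moves are always legal. The opponent may play anywhere on the board.

**Lemma 8.** *In such a game, let $S$ be the set of vertices of $V$ that Maker eventually claims. If $\psi$ is true, Maker has a greedy strategy ensuring $\operatorname{score}(S)\ge\theta$. If $\psi$ is false, Breaker has a greedy strategy ensuring $\operatorname{score}(S)\le\theta-1$.*

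*Proof.* Identify Maker with Satisfier and Breaker with Falsifier. Let $\Pi$ be the player who wins on $\psi$, and let $\mathcal S$ be a winning strategy. When the pair $\{v_i,\overline{v_i}\}$ is split between the players, we read Maker's vertex as the true literal.

Player $\Pi$ plays greedily, with one extra rule. Suppose that on $\Pi$'s turn the claimed vertices are exactly those of $V_{2i-2}$, that all earlier pairs are split, and that $x_i$ belongs to $\Pi$. Then $\Pi$ consults $\mathcal S$ for the value of $x_i$. As Maker, $\Pi$ claims the true literal, and as Breaker, the false one.

Until $V_k$ is exhausted, every move of $\Pi$ lies in $V_k$. Since Maker starts, it follows for every $k$ that
$$|S\cap V_k|\ge\lceil |V_k|/2\rceil\ \text{ if $\Pi$ is Maker},\qquad |S\cap V_k|\le\lceil |V_k|/2\rceil\ \text{ if $\Pi$ is Breaker}.$$

Suppose first that one of these inequalities is strict. If $\Pi$ is Maker, then $\operatorname{score}(S)\ge(m+1)(W+1)>\theta$. If $\Pi$ is Breaker, then $\operatorname{score}(S)\le(m+1)(W-1)+m<\theta$.

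Now suppose that they are all equalities, so that $\omega(S)=W$. Every pair is split, because $|V_{2i-1}|=|V_{2i-2}|+2$. Hence $S$ defines an assignment.

Let $x_i$ be a variable of $\Pi$. The size $3(i-1)$ of $V_{2i-2}$ has the form $2q$ if $\Pi$ is Maker, and $2q+1$ if $\Pi$ is Breaker. In both cases, $\Pi$ claims exactly $q$ vertices of $V_{2i-2}$. By greediness, this set is exhausted before the $(q+1)$-th move of $\Pi$. That move is preceded by exactly $|V_{2i-2}|$ moves, so nothing else has been claimed. The extra rule therefore applies to $x_i$.

Thus the assignment agrees with $\mathcal S$. We get $\operatorname{sat}(S)=m$ if $\Pi$ is Maker, and $\operatorname{sat}(S)\le m-1$ if $\Pi$ is Breaker. ∎

### 3.2 Winning sets of size 2

We now turn the score into a race. Maker will climb one chain and Breaker the other. Each unit of score will give Maker a fixed number of forcing moves on her chain.

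**Theorem 9.** *MB POSET POSITIONAL GAME is PSPACE-complete for instances whose poset consists of two linked chains and whose winning sets all have size exactly 2.*

*Proof.* We keep the notation of Section 3.1 and put $K=N+2$. We create new vertices, called *targets*, each *attached* to some vertices of $V$:

- For each $v\in V$, there are $K(m+1)\,\omega(\{v\})$ targets attached to $v$ alone.
- For each clause, there are $K$ targets attached to the vertices of all its literals.

Since $\omega$ is additive, exactly $K\operatorname{score}(S)$ targets are attached to at least one vertex of a given set $S\subseteq V$. List the targets as $t_1,\dots,t_T$, where $T=K\operatorname{score}(V)\ge K\theta$. Put
$$R=2T-2K\theta+2N+2.$$

The poset consists of the two chains
$$A:\quad v_1<u_1<\dots<v_n<u_n<q_1<\dots<q_N<p_1<t_1<\dots<p_T<t_T<a<g,$$
$$B:\quad \overline{v_1}<\dots<\overline{v_n}<r_1<\dots<r_R<b<d,$$
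linked by the relation $b<g$. The winning sets are $\{v_1,g\}$, $\{\overline{v_1},g\}$, and all pairs $\{v,t\}$ in which the target $t$ is attached to $v$. The board has even size $2N+2T+R+4$, and the construction takes polynomial time.

We show that Maker wins if and only if $\psi$ is true. The player who wins on $\psi$ follows Lemma 8 until $V$ is exhausted. By then, this player has made at most $N$ moves, and the opponent has made at most $N$ moves outside $V$. Hence only vertices $q_i$ and $r_i$ can have been claimed outside $V$.

At that moment, let $\alpha$ be the number of unclaimed vertices smaller than $a$, and let $\beta$ be the number of unclaimed vertices smaller than $b$. Let $S$ be Maker's part of $V$, and let $\kappa$ be the number of threatened targets. Then
$$2T\le\alpha\le2T+N,\qquad R-N\le\beta\le R,\qquad \kappa=K\operatorname{score}(S).$$
Any other target is attached only to vertices of Breaker, so it cannot help Maker fill a winning set.

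Call $\{p_j,t_j\}$ a *forcing pair* if $t_j$ is one of the $\kappa$ threatened targets. Among the moves made from now on, call those outside the forcing pairs *ordinary*. Exactly $\alpha-2\kappa$ unclaimed vertices below $a$ lie outside the forcing pairs. Either player may be next to move.

*Suppose that $\psi$ is true.* Then $\kappa\ge K\theta$, so
$$\alpha-2\kappa\le 2T+N-2K\theta=R-N-2<\beta .$$
Maker plays in $A$ until $a$ is claimed. We may assume that she never gets a threatened target, since she would win. Consequently, in each forcing pair she claims $p_j$ and Breaker immediately claims $t_j$. The ordinary moves therefore alternate between the players.

Suppose that $b$ is claimed before $a$. Then Breaker has made $\beta+1$ ordinary moves in $B$, so Maker has made at least $\beta$ ordinary moves below $a$. This contradicts $\alpha-2\kappa<\beta$.

Thus, once $a$ is claimed, $b$ is the only unclaimed predecessor of $g$. The set of vertices greater than or equal to $b$ is $\{b,d,g\}$, so Maker gets $g$ by Lemma 1. Her first move was $v_1$ or $\overline{v_1}$, so she wins.

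*Suppose that $\psi$ is false.* Then $\kappa\le K(\theta-1)$, so
$$\alpha-2\kappa\ge 2T-2K\theta+2K=R+2\ge\beta+2 .$$
Until $B$ is exhausted, Breaker answers $p_j$ with $t_j$ whenever they form a forcing pair, and otherwise plays in $B$. During this period, Maker gets no threatened target, and the ordinary moves alternate.

Suppose that $a$ is claimed before $B$ is exhausted. Then Maker has made at least $\alpha-2\kappa+1$ ordinary moves, counting $a$. Breaker has therefore already made at least $\beta+2$ moves in $B$. But $B$ had only $\beta+2$ unclaimed vertices, a contradiction.

So, when $B$ becomes exhausted, the unclaimed vertices form a final segment of $A$ containing $a$ and $g$. The rest of the play is determined. Breaker moves last, so he gets $g$ and every second vertex below it. These include all remaining targets. Maker thus gets neither $g$ nor a threatened target, and Breaker wins. ∎

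On disjoint chains, the algorithm of [3] needs to remember only the lowest threatened vertex of each chain. A single link is enough to make the number of threatened vertices matter.

**Corollary 10.** *Fix $w,s\ge1$. On posets of width at most $w$, with winning sets of size at most $s$, MB POSET POSITIONAL GAME is in P if $w=1$ or $s=1$, and is PSPACE-complete otherwise.*

*Proof.* Hardness follows from Theorem 9. The other cases are in [3], and we recall why. For $w=1$, there is only one possible play. For $s=1$, a position in which Maker has not yet filled a winning set is determined, as far as the winner is concerned, by its antichain of available vertices. Dynamic programming over these at most $(|X|+1)^w$ antichains decides the game. ∎

## 4 Posets with small components

Disjoint chains of height at most 2 are exactly the posets whose connected components have at most two vertices. One could hope to extend [3, Theorem 25] to components of any fixed size. A short version of the race rules this out.

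**Theorem 11.** *There is a poset $Q$ on ten vertices such that MB POSET POSITIONAL GAME is PSPACE-complete for instances whose poset is a disjoint union of isolated vertices and copies of $Q$, and whose winning sets all have size exactly 2.*

*Proof.* Let $Q$ consist of the chains
$$p_1<t_1<p_2<t_2<p_3<t_3<p_4<t_4\qquad\text{and}\qquad b<d,$$
linked by $b<t_4$.

Deciding whether Maker, playing first, wins the ordinary game on a 4-uniform hypergraph $H=(V,E)$ is PSPACE-complete [4, Theorem 3.1]. We may assume that $|V|$ is even, by adding a vertex that lies in no edge.

Our poset has the vertices of $V$ as isolated vertices. For each edge $\{h_1,h_2,h_3,h_4\}$, we add $|V|+1$ copies of $Q$, each with the winning sets $\{h_i,t_i\}$ for $1\le i\le4$. There are no other winning sets, and the board has even size.

*Suppose that Maker wins on $H$.* She follows her strategy on $V$, treating Breaker's moves elsewhere as passes, which cannot help him in an ordinary game. After at most $|V|$ rounds she owns an edge, and some copy of $Q$ for this edge is untouched. In that copy she claims $p_1,p_2,p_3$, forcing $t_1,t_2,t_3$ in turn, and then she claims $p_4$. By Lemma 1 she gets $t_4$ and wins.

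*Suppose that Breaker has a winning strategy $\mathcal S$ on $H$.* He uses the following rules.

1. If Maker plays in $V$, he enters her move in a simulated game on $H$. He claims the answer given by $\mathcal S$, provided that there is one and he does not already own it.
2. If Maker claims $p_i$ in some copy and he does not own the corresponding $h_i$, he claims $h_i$ if it is unclaimed, and $t_i$ otherwise.
3. In all other cases, he claims the vertex $b$ of the copy where Maker just played, if possible. Failing that, he claims any unclaimed $b$. Failing that too, he claims any available vertex that is not a $p_i$.

Rule 1 ensures that Maker never owns an edge of $H$. We check that the other two rules can be followed.

If rule 3 gave no move, then $V$ would be exhausted, and each copy would be exhausted or reduced to a chain $p_i<t_i<\dots<t_4$. The number of unclaimed vertices would be even, which is impossible on Breaker's turn.

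Rule 2 can fail only if Maker owns $h_4$ and claims $p_4$ while the vertex $b$ of that copy is unclaimed. In that situation, she has claimed none of $t_1,t_2,t_3$, since rule 3 would have answered with $b$. Breaker cannot have claimed them by rule 3 either, since $b$ was unclaimed. So he claimed all three by rule 2, and Maker owns $h_1,h_2,h_3$. She then owns an edge of $H$, a contradiction.

Breaker never claims a vertex $p_i$. Each $p_i$ is thus claimed by Maker, and at the end of that round Breaker owns $h_i$ or $t_i$. He therefore wins. ∎

Starting instead from the 6-uniform games of [8], the same proof works with a poset on fourteen vertices.

## 5 Conclusion and future work

Unless P = PSPACE, the algorithm of [3] for chains of height 2 extends neither to winning sets of size 3 nor to components of size 10. The algorithm for a fixed number of chains does not survive one additional cover relation. The following questions are not settled here.

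- What is the complexity of the Maker-Breaker game with winning sets of size 2 on arbitrarily many disjoint chains of height 3 or more? This is the only case missing from the classification of disjoint chains by height and size.
- What is the smallest component size for which winning sets of size 2 are PSPACE-hard? Unless P = PSPACE, it lies between 3 and 10.
- Does Theorem 12 below remain true for chains of height 2?

## Appendix

### Chains of height 3, winning sets of size 2 in the Maker-Maker convention

In the Maker-Maker convention, the first player to fill a winning set wins, and the game is drawn if nobody does. In this convention, the first question of Section 5 has a short answer.

**Theorem 12.** *Deciding whether the first player wins a Maker-Maker poset positional game is PSPACE-complete for instances whose poset consists of pairwise disjoint chains of height 3 and whose winning sets all have size exactly 2.*

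*Proof.* In NODE KAYLES, two players alternately add a node to an independent set of a graph, starting from the empty set. A player who cannot move loses. Deciding the winner is PSPACE-complete [9], and we may assume that the graph has an edge.

For each node $i$, create a chain $p_i<q_i<t_i$ with the winning sets $\{p_i,q_i\}$ and $\{q_i,t_i\}$. For each edge $ij$, add the winning sets $\{q_i,q_j\}$, $\{t_i,q_j\}$ and $\{t_j,q_i\}$.

A position *represents* an independent set $I$ if the chains outside $I$ are untouched and, for each $i\in I$, one player owns $q_i$ while the other owns $p_i$ and $t_i$. No winning set is filled in such a position. The initial position represents $\varnothing$.

Since the graph has an edge, $I$ never contains every node. The player to move must therefore claim some $p_j$ with $j\notin I$.

- If $j$ has a neighbour $i\in I$, the opponent owns $q_i$ or $t_i$, and wins by claiming $q_j$.
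- Otherwise, the opponent has no immediately winning move and is forced to claim $q_j$. The player who claimed $p_j$ then has no immediately winning move either, and is forced to claim $t_j$. The new position represents $I\cup\{j\}$, and the turn has passed to the opponent.

Thus legal moves of NODE KAYLES are reproduced exactly, and every other move loses. The two games have the same winner. ∎
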